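# When Is a Convex Global Underestimator Global? Treewidth and the Semi-Definite Gap on a Box

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Convex Global Underestimator (CGU) method fits the tightest axis-aligned parabola below an energy function on a box. This paper asks when that parabola stays below the energy outside the box. We treat quadratic energies in the limit of infinitely many samples, with no sign constraint on the coefficients of the parabola. Under uniform sampling, an optimal parabola that is valid everywhere exists for all Hessians with sparsity graph $G$ if and only if $\Gamma(G)\le 3$. Here $\Gamma(G)$ is the worst-case gap of the standard semi-definite relaxation for maximizing a quadratic form with graph $G$ over a cube. The main result is that every graph of treewidth $\tau$ satisfies $(2-o(1))\ln\tau\le\Gamma(G)\le\tau+1$. The constant 2 is optimal, and the upper bound is optimal to within $O(\tau^{-2})$. For $n$ variables and bandwidth $k$, the gap is $(1+o(1))k(1-n^{-2/k})$ as $n\to\infty$. In the setting above, CGU is therefore global up to bandwidth 3 and up to treewidth 2. Both limits are exact, and every graph of sufficiently large treewidth carries a convex counterexample.**

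*Index Terms*— **Convex underestimation, semi-definite programming, box-constrained quadratic optimization, Grothendieck constant, treewidth.**

## I. Introduction

Underestimation methods for molecular energy minimization replace a rugged funnel by a parabola lying below it, and use the parabola to direct the search. The CGU method of Phillips et al. [2] uses parabolas with diagonal Hessians. Paschalidis et al. [1] introduced the Semi-Definite programming-based Underestimation (SDU) method, which allows general convex quadratics. To compare the two, they formulated CGU with infinitely many samples as a semi-infinite linear program on a box. They solved this program for a quadratic energy $f$ with a single coupling term $2\beta t_1t_2$, where $\beta<0$.

Their optimal underestimator $U$ has a property that the program does not ask for. It satisfies
$$f(\mathbf t)-U(\mathbf t)=|\beta|(t_1-t_2)^2 ,$$
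so it lies below $f$ on all of $\mathbb R^n$. We call such an underestimator *global*. The property matters because it makes the minimum of $U$ a valid lower bound on the energy, even when the bottom of the funnel is outside the box. It is remarked in [1] that the analysis extends to more general Hessians. We ask: *for which patterns of coupling between the variables does the CGU underestimator remain global?*

For the program solved in [1], which has no sign constraints, we show that the answer depends on one number $\Gamma(G)$ attached to the coupling graph $G$. This number is the worst-case gap of the semi-definite relaxation for maximizing a quadratic form over a cube. The critical value is 3, the reciprocal of the variance of the uniform distribution on $[-1,1]$. Below that value, CGU performs *minimum trace factor analysis* [3] on the Hessian.

Most of the paper is devoted to $\Gamma(G)$ itself. For every graph of treewidth $\tau$ we prove
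$$(2-o(1))\ln\tau\ \le\ \Gamma(G)\ \le\ \tau+1, \tag{1}$$
where the $o(1)$ term depends only on $\tau$ and vanishes as $\tau\to\infty$. Both sides are asymptotically sharp. The lower bound is the main contribution. It says that no graph of a given treewidth, however sparse, has an asymptotically smaller gap than the complete graph of that treewidth. In particular, the relaxation has a bounded gap on a class of graphs exactly when the class has bounded treewidth. We also determine the gap asymptotically for every bandwidth.

Sec. II gives the formulation and reviews earlier work. Sec. III relates CGU to $\Gamma$. Upper bounds on $\Gamma$ are in Sec. IV, and matching examples are in Sec. V. Sec. VI proves the lower bound in (1). Sec. VII draws the consequences for CGU, and Sec. VIII concludes.

**Notational Conventions:** Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf e_i$ for the $i$th unit vector and $\mathbf A\bullet\mathbf C=\sum_{i,j}A_{ij}C_{ij}$. The submatrix of $\mathbf A$ with rows in $Y$ and columns in $W$ is $\mathbf A[Y,W]$. A correlation matrix is a positive semi-definite matrix with unit diagonal. Relations between random variables hold almost surely.

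## II. Preliminaries and Background

### A. The CGU problem

Shifting and rescaling individual coordinates preserves convexity and sparsity, so we take the box to be $\mathscr B=[-1,1]^n$. Let
$$f(\mathbf t)=\mathbf t'\mathbf Q\mathbf t+\mathbf q'\mathbf t+q_0,\qquad U(\mathbf t)=\mathbf t'\mathbf D\mathbf t+\mathbf b'\mathbf t+c,$$
where $\mathbf Q$ is symmetric and $\mathbf D$ always denotes a diagonal matrix.

Consider a sampling density on $\mathscr B$ under which every coordinate has mean zero and variance $\sigma^2$. Minimizing the mean of $f-U$ over underestimators amounts to
$$\max\ \ \sigma^2\operatorname{tr}\mathbf D+c\qquad\text{s.t.}\quad U(\mathbf t)\le f(\mathbf t),\ \ \mathbf t\in\mathscr B. \tag{2}$$
The optimal set is nonempty and compact, because the mean absolute value is a norm on quadratics. Uniform sampling has $\sigma^2=1/3$, and (2) is then Problem (LSIP-P) of [1]. Like that problem, (2) omits the constraint $\mathbf D\succeq0$ used in the CGU algorithm. We return to this point at the end of Sec. III.

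### B. Coupling graphs

For a graph $G$ on $n$ vertices, let $\mathscr S(G)$ be the space of symmetric matrices with $A_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. The diagonal is unrestricted. The *band graph* $B_{n,k}$ joins distinct $i,j\in\{1,\dots,n\}$ when $|i-j|\le k$.

A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\operatorname{tw}(G)$ is the least possible size of the largest bag, minus one. A *minor* of $G$ is obtained by deleting vertices and edges and by contracting edges.

### C. The semi-definite gap

Define
$$\operatorname{box}(\mathbf A)=\max_{\mathbf x\in\mathscr B}\mathbf x'\mathbf A\mathbf x,\qquad \operatorname{sdp}(\mathbf A)=\max\{\mathbf A\bullet\mathbf C\mid \mathbf C\succeq0,\ C_{ii}\le1\}.$$
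Both are nonnegative, and $\operatorname{box}(\mathbf A)=0$ exactly when $\mathbf A\preceq0$. Let $\Gamma(G)\ge1$ be the least $\gamma$ such that
$$\operatorname{sdp}(\mathbf A)\le\gamma\operatorname{box}(\mathbf A)\qquad\text{for all }\mathbf A\in\mathscr S(G).$$

The bound $\Gamma(G)=O(\ln n)$ is due to Nemirovski et al. [4] and Megretski [5]. Restricting $\mathbf A$ to have zero diagonal gives the *Grothendieck constant* of $G$, introduced by Alon et al. [6]. Up to constant factors, they bounded it below by the logarithm of the clique number and above by the logarithm of the chromatic number. For planar graphs it is at most $3/2$ [7]. By (1), a free diagonal changes this picture: $\Gamma$ is unbounded even on square grids, which are planar and bipartite.

Treewidth is known to control the rank of semi-definite completions [8], [9] and the corank of positive semi-definite matrices with a given graph [10]. Our upper bounds rest on such rank reductions. High rank alone, however, does not imply a large gap. The complexity of solving box-constrained quadratic programs exactly under treewidth restrictions is studied in [11]. We know of no earlier lower bound on the gap in terms of treewidth.

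## III. A Criterion for CGU to Be Global

### A. Bounded realizations

A *labeling* of $G$ assigns to each vertex $i$ a vector $\mathbf v_i$ in a common Euclidean space. A *$\gamma$-realization* of the labeling is a family of real random variables $\xi_i$ such that $|\xi_i|\le\sqrt\gamma\,\|\mathbf v_i\|$ for all $i$, and
$$\mathbf E[\xi_i\xi_j]=\mathbf v_i'\mathbf v_j\qquad\text{whenever $i=j$ or $ij$ is an edge.} \tag{3}$$
The next lemma parallels the dual description of the Grothendieck constant in [6]. The difference is that the second moments $\mathbf E[\xi_i^2]$ are also prescribed.

**Lemma III.1** *For $\gamma>0$ the following are equivalent:*

*(i) $\Gamma(G)\le\gamma$;*

*(ii) $\mathbf A\bullet\mathbf C\le\gamma\operatorname{box}(\mathbf A)$ for all $\mathbf A\in\mathscr S(G)$ and all correlation matrices $\mathbf C$;*

*(iii) every labeling of $G$ has a $\gamma$-realization.*

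*Proof:* Clearly (i) implies (ii). Assume (ii), and let $\mathbf C$ be the Gram matrix of a labeling by unit vectors. Project both $\mathbf C$ and the compact set $\operatorname{conv}\{\gamma\mathbf x\mathbf x'\mid\mathbf x\in\mathscr B\}$ orthogonally onto $\mathscr S(G)$. By (ii), no linear functional strictly separates the projections. Hence $\mathbf C$ agrees, on the diagonal and on the edges, with a convex combination of matrices $\gamma\mathbf x\mathbf x'$. This combination is the law of a $\gamma$-realization. General labelings follow by scaling each variable, which proves (iii).

Finally, assume (iii). A matrix $\mathbf C$ that is feasible for $\operatorname{sdp}(\mathbf A)$ is the Gram matrix of vectors of norm at most one. A realization of these vectors gives $\mathbf A\bullet\mathbf C=\mathbf E[\boldsymbol\xi'\mathbf A\boldsymbol\xi]\le\gamma\operatorname{box}(\mathbf A)$. ■

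We will use the following *clique rule*: a linear relation $\sum_i\alpha_i\mathbf v_i=\mathbf 0$ among the labels of a clique forces $\sum_i\alpha_i\xi_i=0$. Indeed, the latter sum has second moment zero by (3).

**Lemma III.2** *If $H$ is a minor of $G$, then $\Gamma(H)\le\Gamma(G)$.*

*Proof:* Deletions clearly preserve condition (iii). Suppose $H$ arises by contracting an edge $ij$. Given a labeling of $H$, give both $i$ and $j$ the label of the merged vertex. The clique rule forces $\xi_i=\xi_j$ in any realization on $G$, and this yields a realization on $H$. ■

### B. The criterion

Minimum trace factor analysis is the semi-definite program
$$T(\mathbf Q)=\max\{\operatorname{tr}\mathbf D\mid\mathbf D\preceq\mathbf Q\}=\min\{\mathbf Q\bullet\mathbf C\mid\mathbf C\succeq0,\ C_{ii}=1\}. \tag{4}$$
The two values agree and are attained, since both programs are strictly feasible; see also [3].

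**Theorem III.3** *Consider Problem (2) with $\mathbf Q\in\mathscr S(G)$.*

*(i) Suppose $\sigma^2\Gamma(G)\le1$. Then for every maximizer $\mathbf D$ in (4), the global underestimator*
$$U(\mathbf t)=\mathbf t'\mathbf D\mathbf t+\mathbf q'\mathbf t+q_0 \tag{5}$$
*is optimal. If $\sigma^2\Gamma(G)<1$, all optimal solutions have this form.*

*(ii) Suppose $\sigma^2\Gamma(G)>1$. Then there is a positive definite $\mathbf Q\in\mathscr S(G)$ for which all optimal solutions are strictly convex and none is global.*

*Proof:* A global underestimator has $\mathbf D\preceq\mathbf Q$ and $c\le q_0$. Its objective value is therefore at most $q_0+\sigma^2T(\mathbf Q)$, and (5) attains this value.

Now let $(\mathbf D,\mathbf b,c)$ be any feasible solution. Averaging the constraints at $\mathbf t$ and $-\mathbf t$ gives $c\le q_0-\operatorname{box}(\mathbf D-\mathbf Q)$. If $\mathbf C$ is a minimizer in (4), then
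$$\operatorname{tr}\mathbf D-T(\mathbf Q)=(\mathbf D-\mathbf Q)\bullet\mathbf C\le\Gamma(G)\operatorname{box}(\mathbf D-\mathbf Q).$$
Consequently,
$$\sigma^2\operatorname{tr}\mathbf D+c\le q_0+\sigma^2T(\mathbf Q)-\bigl(1-\sigma^2\Gamma(G)\bigr)\operatorname{box}(\mathbf D-\mathbf Q).$$
This proves that (5) is optimal when $\sigma^2\Gamma(G)\le1$.

If $\sigma^2\Gamma(G)<1$, optimality forces $\operatorname{box}(\mathbf D-\mathbf Q)=0$. It follows that $\mathbf D\preceq\mathbf Q$, $\operatorname{tr}\mathbf D=T(\mathbf Q)$ and $c=q_0$. Then $f-U$ has a local minimum at the origin, so $\mathbf b=\mathbf q$.

For (ii), Lemma III.1 provides $\mathbf A\in\mathscr S(G)$ and a correlation matrix $\mathbf C$ with $\sigma^2\mathbf A\bullet\mathbf C>\operatorname{box}(\mathbf A)$. Set $\mathbf Q=\lambda\mathbf I-\mathbf A$. The solution $(\lambda\mathbf I,\mathbf q,q_0-\operatorname{box}(\mathbf A))$ is feasible, and its value is
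$$q_0+\sigma^2\lambda n-\operatorname{box}(\mathbf A)>q_0+\sigma^2\mathbf Q\bullet\mathbf C\ge q_0+\sigma^2T(\mathbf Q).$$
Thus no optimal solution is global. Increasing $\lambda$ adds the same multiple of $\|\mathbf t\|^2$ to $f$ and to every optimal solution. Since the optimal set is compact, $f$ and all optimal solutions are strictly convex for large $\lambda$. ■

The counterexamples in (ii) persist if we add the constraint $\mathbf D\succeq0$. Part (i) persists for nonnegative maximizers of (4), provided one exists. That proviso is needed even when $n=2$. For $f=(t_1-t_2/3)^2$, the only $\mathbf D$ with $0\preceq\mathbf D\preceq\mathbf Q$ is zero, so every convex global CGU underestimator has mean at most zero. Yet $t_1^2/2-1/9$ is feasible on $\mathscr B$ and has positive mean under uniform sampling.

## IV. Upper Bounds on the Gap

Call $G$ a *$k$-block forest* if its vertices can be partitioned into blocks of size at most $k$ so that the graph of adjacencies between distinct blocks is a forest. Grouping consecutive indices shows that $B_{n,k}$ is an example.

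The rank reductions in the next proof are known from [8], [9] and [12], for cases (a), (b) and (c) respectively. We combine them with randomized rounding in the manner of [4], [5].

**Proposition IV.1** *Let $G$ have $n$ vertices and let $k\ge2$. Suppose that (a) $\operatorname{tw}(G)\le k-1$, or (b) $G$ is a $k$-block forest, or (c) $n<(k+1)(k+2)/2$. Then*
$$\Gamma(G)\le k\Bigl(1-\frac{k-1}{k+1}\,n^{-2/(k-1)}\Bigr)<k. \tag{6}$$
*If $G$ is a forest, then $\Gamma(G)=1$.*

*Proof:* Let $\mathbf C$ be the Gram matrix of unit vectors $\mathbf v_i$ in a space of dimension at least $k$. We first construct random unit vectors $\mathbf u_i\in\mathbb R^k$ with $\mathbf E[\mathbf u_i'\mathbf u_j]=C_{ij}$ on all edges.

In case (a), process the bags of a tree decomposition outward from a root. The vertices of the current bag that already have a vector $\mathbf u_i$ all belong to the parent bag. Their vectors define an isometry from the span of their labels into $\mathbb R^k$. The labels of the whole bag span at most $k$ dimensions, so the isometry extends to them. This defines the remaining $\mathbf u_i$ in the bag.

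In case (b), choose for each block $P$ a matrix $\mathbf F_P$ with $k$ orthonormal columns whose span contains the labels of $P$. Root each tree of blocks. If $R$ is a child of $P$, then $\mathbf F_P'\mathbf F_R$ has singular values in $[0,1]$. Replacing these by random signs with the same means gives a random orthogonal matrix $\mathbf O_{PR}$ with mean $\mathbf F_P'\mathbf F_R$. Set $\mathbf O_P=\mathbf I$ at the roots and $\mathbf O_R=\mathbf O_P\mathbf O_{PR}$ elsewhere. The vectors $\mathbf u_i=\mathbf O_P\mathbf F_P'\mathbf v_i$, for $i\in P$, have the required property. This construction also works for $k=1$.

In case (c), we use the fact that an extreme point of the set of $n\times n$ correlation matrices has rank $r$ with $r(r+1)/2\le n$ [12]. Thus $\mathbf C$ is a mixture of correlation matrices of rank at most $k$.

Next let $\boldsymbol\theta$ be uniform on the unit sphere of $\mathbb R^k$ and independent of the $\mathbf u_i$. Put $x_i=\mathbf u_i'\boldsymbol\theta$ and $M=\max_ix_i^2$. For $\mathbf A\in\mathscr S(G)$,
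$$\mathbf A\bullet\mathbf C=k\,\mathbf E[\mathbf x'\mathbf A\mathbf x]\le k\,\mathbf E[M]\operatorname{box}(\mathbf A).$$
For $k=1$, this and Lemma III.1 prove the claim about forests.

For $k\ge2$, the variable $1-x_i^2$ is distributed as $\chi^2_{k-1}/(\chi^2_{k-1}+\chi^2_1)$, where the two chi-square variables are independent. Replacing $\chi_1^2$ by $\chi_2^2$ gives a stochastically smaller variable with distribution function $s^{(k-1)/2}$. With $y=n^{-2/(k-1)}$, the union bound yields
$$\mathbf E[1-M]\ge\int_0^y\bigl(1-ns^{(k-1)/2}\bigr)\,ds=\frac{k-1}{k+1}\,y .$$
Lemma III.1 now gives (6). ■

Case (a) is the upper bound in (1).

## V. Sharpness of the Upper Bounds

### A. Spread families of vectors

For unit vectors $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^r$, define their *spread* by
$$\rho=\min_{\|\mathbf z\|=1}\max_j\,(\mathbf w_j'\mathbf z)^2 .$$
Any vector $\mathbf z$ with $(\mathbf w_j'\mathbf z)^2\le\gamma$ for all $j$ has $\rho\|\mathbf z\|^2\le\gamma$. For a random vector $\mathbf z$, we conclude that
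$$\mathbf E\|\mathbf z\|^2=r\ \text{ and }\ \max_j(\mathbf w_j'\mathbf z)^2\le\gamma\quad\Longrightarrow\quad\gamma\ge r\rho. \tag{7}$$
Our lower bounds come from labelings that force such a vector to appear in every realization.

Put $\psi(m,r)=r(1-m^{-2/r})$. This function increases with $r$ and is at most $2\ln m$. It equals $(2-o(1))\ln m$ when $r/\ln m\to\infty$. The next lemma is a standard random covering estimate.

**Lemma V.1** *As $m\to\infty$, uniformly for $2\le r\le\ln^3m$, there are $m$ unit vectors in $\mathbb R^r$, any $r$ of them linearly independent, with $r\rho\ge(1-o(1))\psi(m,r)$.*

*Proof:* Let $\epsilon=r^2\ln(3m)/m$, which is less than one for large $m$. Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\epsilon^{1/r}$. Choose the vectors independently and uniformly on the sphere. Linear independence then holds almost surely.

Let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$, so that $\omega_r\le2\omega_{r-1}$. A cap of angular radius $\alpha$ projects onto a disc of radius $\sin\alpha$. Hence, for a fixed unit vector $\mathbf z$,
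$$\mathbf P\bigl[|\mathbf w_j'\mathbf z|\ge\cos\alpha\bigr]\ge\frac{2\omega_{r-1}\sin^{r-1}\alpha}{r\omega_r}>\frac\epsilon r .$$
Take a $(1/m)$-net of the sphere with at most $(3m)^r$ points. The probability that this event fails for all $j$ at some net point is less than $(3m)^re^{-m\epsilon/r}=1$. Some choice of the vectors therefore has $\sqrt\rho\ge\cos\alpha-1/m$.

Write $\epsilon=m^{-\lambda}$, where $\lambda<1$ and $\lambda\to1$ uniformly in $r$. By concavity, $\cos^2\alpha\ge\lambda(1-m^{-2/r})$. For large $m$ this is at least $\lambda/\ln^2m$, so the term $1/m$ is negligible. ■

### B. Band matrices

**Lemma V.2** *Let $r\le k<n$, and let $\mathbf w_1,\dots,\mathbf w_n\in\mathbb R^r$ be unit vectors with spread $\rho$, any $r$ of them linearly independent. Then $\Gamma(B_{n,k})\ge r\rho$.*

*Proof:* Label vertex $i$ with $\mathbf w_i$ and take a $\gamma$-realization. Define $\mathbf z$ by $\xi_i=\mathbf w_i'\mathbf z$ for $i\le r$. These vertices form a clique, so $\mathbf E[\mathbf z\mathbf z']=\mathbf I$. Any $r+1$ consecutive vertices also form a clique, and the last label is a linear combination of the others. By induction and the clique rule, $\xi_i=\mathbf w_i'\mathbf z$ for all $i$. Now apply (7). ■

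**Theorem V.3** *As $n\to\infty$, uniformly for $1\le k\le n-1$,*
$$\Gamma(B_{n,k})=(1+o(1))\,k\bigl(1-n^{-2/k}\bigr).$$
*In particular, $\sup_n\Gamma(B_{n,k})=k$ for each $k$, and the complete graph has $\Gamma(K_n)=(2+o(1))\ln n$.*

*Proof:* For $k=1$ the graph is a path and $\Gamma=1$. Let $k\ge2$. For the lower bound, apply Lemmas V.1 and V.2 with $r=\min\{k,\lceil\ln^2n\rceil\}$. If $r<k$, then $\psi(n,r)$ and $\psi(n,k)$ both equal $(2-o(1))\ln n$, so nothing is lost.

For the upper bound, (6) and the concavity of $1-e^{-x}$ give
$$\Gamma(B_{n,k})\le\min\Bigl\{k,\ \frac k{k-1}\,\psi(n,k)+2\Bigr\}.$$
If $k\le\sqrt{\ln n}$, the first term is $(1+o(1))\psi(n,k)$. Otherwise both $k$ and $\psi(n,k)$ tend to infinity, and the second term is $(1+o(1))\psi(n,k)$. ■

### C. The largest gap at a given treewidth

**Theorem V.4** *For every integer $\tau\ge1$,*
$$\tau+\cos\frac\pi{\tau+1}\ \le\ \sup_{\operatorname{tw}(G)=\tau}\Gamma(G)\ \le\ \tau+1 .$$

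*Proof:* Only the lower bound remains to be shown. Fix a small $\epsilon>0$. For $i=0,\dots,\tau$, let
$$\bar{\boldsymbol\nu}_i=\Bigl(\cos\frac{i\pi}{\tau+1},\ \sin\frac{i\pi}{\tau+1},\ 0,\dots,0\Bigr)\in\mathbb R^{\tau+1}.$$
Choose linearly independent unit vectors $\boldsymbol\nu_i$ with $\|\boldsymbol\nu_i-\bar{\boldsymbol\nu}_i\|\le\epsilon$.

Label a clique on $\{0,\dots,\tau\}$ with the basis dual to $(\boldsymbol\nu_i)$. The labels other than the $i$th then span the hyperplane $\boldsymbol\nu_i^\perp$. For each $i$, choose finitely many unit vectors in this hyperplane whose spread within it is at least $1-\epsilon$. For each of these vectors, add a vertex with that label and join it to all clique vertices except $i$. The resulting graph has treewidth $\tau$.

Take a $\gamma$-realization. As in Lemma V.2, the central clique determines a vector $\mathbf z$ with $\mathbf E[\mathbf z\mathbf z']=\mathbf I$. By the clique rule, every variable is the inner product of its label with $\mathbf z$. Therefore, for all $i$,
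$$\frac\gamma{1-\epsilon}\ge\|\mathbf z\|^2-(\boldsymbol\nu_i'\mathbf z)^2\ge(1-2\epsilon)\|\mathbf z\|^2-(\bar{\boldsymbol\nu}_i'\mathbf z)^2 .$$
The lines spanned by the $\bar{\boldsymbol\nu}_i$ are equally spaced in a plane, so
$$\min_i(\bar{\boldsymbol\nu}_i'\mathbf z)^2\le(z_1^2+z_2^2)\sin^2\frac\pi{2(\tau+1)} .$$
Using the minimizing $i$ and taking expectations, we obtain
$$\frac\gamma{1-\epsilon}\ge(1-2\epsilon)(\tau+1)-2\sin^2\frac\pi{2(\tau+1)} .$$
As $\epsilon\to0$, the right-hand side tends to $\tau+\cos\frac\pi{\tau+1}$. ■

## VI. A Lower Bound for Every Graph

The preceding examples use cliques to enforce linear relations. A general graph of large treewidth need not have a large clique, even as a minor. We show that stars attached to a well-connected part of the graph can do the same work.

### A. Finding the stars

We use the following consequence of a theorem of Seymour and Thomas [13]. If $\operatorname{tw}(G)\ge q$, one can assign to each set $X$ of at most $q$ vertices the vertex set $\mathscr H(X)$ of a component of $G-X$ so that
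$$X\subseteq W\ \Longrightarrow\ \mathscr H(W)\subseteq\mathscr H(X). \tag{8}$$
The next lemma is essentially due to Leaf and Seymour [14]. We include a proof of the form that we need.

**Lemma VI.1** *Let $F$ be a forest on $N$ vertices and suppose $\operatorname{tw}(G)\ge2N$. Then $G$ has a minor $H$ that contains $F$ as a subgraph and has the following property. Any two disjoint sets $Y,Z\subseteq V(F)$ of equal size are joined by $|Y|$ vertex-disjoint paths that avoid $V(F)\setminus(Y\cup Z)$.*

*Proof:* Take $\mathscr H$ with $q=2N$. Call $X$ *free* if no set $W$ with $|W|<|X|$ has $\mathscr H(W)\subseteq\mathscr H(X)$. Every vertex of a free set $X$ has a neighbor in $\mathscr H(X)$, since otherwise removing it would leave $\mathscr H(X)$ unchanged.

Order $V(F)$ so that each vertex has at most one earlier neighbor. Call a free set $X$ with $|X|\le N$ *good* if the first $|X|$ vertices of $F$ can be represented by disjoint connected vertex sets of $G$ such that:

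- each set avoids $\mathscr H(X)$ and contains exactly one vertex of $X$;
- sets representing adjacent vertices of $F$ are joined by an edge.

The empty set is good. Choose a good $X$ for which $|\mathscr H(X)|$ is smallest.

*Step 1: no set $W$ with $|W|\le|X|$ has $\mathscr H(W)\subsetneq\mathscr H(X)$.* Suppose $W$ is such a set. Since $X$ is free, $|W|=|X|$ and $W$ is free. In particular, $W\subseteq X\cup\mathscr H(X)$.

Assume that a set $S$ with $|S|<|X|$ meets all paths from $X$ to $W$ in the graph induced by $X\cup\mathscr H(X)$. By (8), $\mathscr H(S)$ and $\mathscr H(W)$ both contain $\mathscr H(S\cup W)$, so they intersect. Any path from $\mathscr H(W)$ to $X$, stopped at its first vertex in $X$, lies in the induced graph and meets $W$. It therefore meets $S$. Thus $\mathscr H(S)$ avoids $X$ and is contained in $\mathscr H(X)$, which contradicts freeness.

By Menger's theorem, the induced graph has $|X|$ disjoint paths from $X$ to $W$. Each meets $X$ only at its start and $W$ only at its end, and so avoids $\mathscr H(W)$. Adding these paths to the representing sets shows that $W$ is good. This contradicts the choice of $X$.

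*Step 2: $|X|=N$.* Otherwise, consider the next vertex of $F$. If it has an earlier neighbor, let $x\in X$ lie in the set representing that neighbor, and choose $y\in\mathscr H(X)$ adjacent to $x$. If it has none, choose any $y\in\mathscr H(X)$. Represent the new vertex by $\{y\}$. We have $\mathscr H(X\cup\{y\})\subsetneq\mathscr H(X)$, and $X\cup\{y\}$ is free by Step 1. It is therefore good, which again contradicts the choice of $X$.

*Step 3: the paths exist.* Let $Y,Z\subseteq X$ be disjoint and of equal size. Suppose a set $S$ with $|S|<|Y|$ meets all paths from $Y$ to $Z$ in the graph induced by $Y\cup Z\cup\mathscr H(X)$. Then $\mathscr H(X\cup S)$ cannot have neighbors in both $Y\setminus S$ and $Z\setminus S$. Say it has none in $Y\setminus S$. It is then a component of $G-W$, where $W=(X\setminus Y)\cup S$, and by (8) it equals $\mathscr H(W)$. Since $|W|<|X|$, this contradicts freeness. Menger's theorem now gives the paths.

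Contracting each representing set onto its vertex in $X$ produces $H$. ■

### B. Enforcing linear relations

We borrow two ideas from geometric representations of graphs. The first is that disjoint paths make generic minors of an inverse matrix nonzero, as in the rubber band method of Linial et al. [15]. The second is successive orthogonalization, as used by Lovász et al. [16]. The additional task here is to make many vertices carry *prescribed* linear functions of one random vector.

**Proposition VI.2** *Let $r\ge2$, and suppose there are $m$ unit vectors in $\mathbb R^r$ with spread $\rho$. Then every graph with $\operatorname{tw}(G)\ge6mr^3$ has $\Gamma(G)\ge r\rho$.*

*Proof:* Complete each of the given vectors to an orthonormal basis. This produces unit vectors $\mathbf w_1,\dots,\mathbf w_{mr}$ with spread at least $\rho$ and with
$$\sum_{j=1}^{mr}\mathbf w_j\mathbf w_j'=m\mathbf I. \tag{9}$$

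*Step 1: the minor.* Let $F$ consist of $r$ *input* stars with $r$ leaves each and $mr$ *output* stars with $r^2$ leaves each. It has $r(r+1)+mr(r^2+1)\le3mr^3$ vertices. Take $H$ from Lemma VI.1. By Lemma III.2, it suffices to prove $\Gamma(H)\ge r\rho$.

Let $H_0$ be $H$ with the centers of the stars removed. Let $Y_0$ be the set of all input leaves, and let $Y_j$ be the set of leaves of the $j$th output star. All these sets have size $r^2$, and each $Y_j$ with $j\ge1$ is joined to $Y_0$ by $r^2$ disjoint paths in $H_0$.

*Step 2: a generic matrix.* We claim that some positive definite $\mathbf L\in\mathscr S(H_0)$ makes all the blocks $\mathbf L^{-1}[Y_j,Y_0]$, $j\ge1$, invertible.

Fix $j$, and let $\mathbf P$ be the adjacency matrix of the graph on $V(H_0)$ whose edges are those of the disjoint paths from $Y_j$ to $Y_0$. Then $\mathbf I-\mathbf P/3$ is positive definite. Its inverse $\sum_{s\ge0}(\mathbf P/3)^s$ has positive entries between vertices of the same path and zero entries between different paths. The block $[Y_j,Y_0]$ of this inverse has exactly one nonzero entry in each row and column.

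Hence $\det\mathbf L^{-1}[Y_j,Y_0]$ is a rational function on $\mathscr S(H_0)$ that is not identically zero. Its zero set has measure zero. The positive definite matrices form a nonempty open subset of $\mathscr S(H_0)$, so the claim follows.

*Step 3: the labeling.* Choose successively vectors $\mathbf a_1,\dots,\mathbf a_r$ indexed by $V(H_0)$, with $\mathbf a_i$ supported on the leaves of the $i$th input star, such that
$$\mathbf A'\mathbf L^{-1}\mathbf A=\mathbf I,\qquad\text{where }\mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_r].$$
This is possible because $\mathbf a_i$ has $r$ free entries and must satisfy only $i-1$ homogeneous equations before it is normalized. Put $\mathbf V=\mathbf L^{-1}\mathbf A$, so that
$$\mathbf L\mathbf V=\mathbf A,\qquad\mathbf V'\mathbf L\mathbf V=\mathbf A'\mathbf V=\mathbf I. \tag{10}$$

Label each vertex of $H_0$ with its row of $\mathbf V$. Label the $i$th input center with $\mathbf e_i$ and the $j$th output center with $\mathbf w_j$. Consider any $\gamma$-realization. Denote its variables by $\boldsymbol\xi$ on $H_0$, by $\mathbf z=(z_1,\dots,z_r)$ on the input centers, and by $\eta_j$ on the output centers.

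*Step 4: the inputs determine $\boldsymbol\xi$.* By (10),
$$(\boldsymbol\xi-\mathbf V\mathbf z)'\mathbf L(\boldsymbol\xi-\mathbf V\mathbf z)=\boldsymbol\xi'\mathbf L\boldsymbol\xi-2\sum_{i=1}^rz_i\,\mathbf a_i'\boldsymbol\xi+\sum_{i=1}^rz_i^2 .$$
Every product on the right is a square or corresponds to an edge of $H$. Its expectation is therefore prescribed by (3). The total expectation is
$$\operatorname{tr}(\mathbf V'\mathbf L\mathbf V)-2\operatorname{tr}(\mathbf A'\mathbf V)+r=0 .$$
Since $\mathbf L$ is positive definite, $\boldsymbol\xi=\mathbf V\mathbf z$. Note also that $\mathbf E\|\mathbf z\|^2=r$.

*Step 5: the inputs determine the outputs.* The matrix $\mathbf A$ has rank $r$ and vanishes outside the rows $Y_0$. By Step 2, the rows of $\mathbf V$ indexed by $Y_j$ therefore span $\mathbb R^r$. Choose $\mathbf c_j$ supported on $Y_j$ with $\mathbf V'\mathbf c_j=\mathbf w_j$.

By Step 4, $\mathbf c_j'\boldsymbol\xi=\mathbf w_j'\mathbf z$. Applying (3) to the edges of the $j$th output star gives
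$$\mathbf E[\eta_j\,\mathbf w_j'\mathbf z]=\mathbf c_j'\mathbf V\mathbf w_j=1 .$$
Together with $\mathbf E[\eta_j^2]=1$ and (9), this yields
$$\sum_{j=1}^{mr}\mathbf E(\eta_j-\mathbf w_j'\mathbf z)^2=mr-2mr+m\,\mathbf E\|\mathbf z\|^2=0 .$$
Thus $(\mathbf w_j'\mathbf z)^2=\eta_j^2\le\gamma$ for all $j$, and (7) gives $\gamma\ge r\rho$. ■

We can now prove the main result.

**Theorem VI.3** *As $\tau\to\infty$,*
$$\inf_{\operatorname{tw}(G)=\tau}\Gamma(G)=(2+o(1))\ln\tau .$$
*Consequently, $\Gamma$ is bounded on a class of graphs if and only if treewidth is bounded on that class.*

*Proof:* Set $r=\lceil\ln^2\tau\rceil$ and $m=\lfloor\tau/(6r^3)\rfloor$. Then $\ln m=(1-o(1))\ln\tau$ and $r/\ln m\to\infty$. Moreover, $r\le\ln^3m$ for large $\tau$. By Lemma V.1 and Proposition VI.2, every graph of treewidth $\tau$ satisfies
$$\Gamma(G)\ge(1-o(1))\psi(m,r)=(2-o(1))\ln\tau .$$
By Theorem V.3, the complete graph $K_{\tau+1}$ attains this asymptotically. The last assertion follows from this bound and Proposition IV.1. ■

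## VII. Consequences for CGU under Uniform Sampling

We return to $\sigma^2=1/3$, the case treated in [1].

**Theorem VII.1** *Consider Problem (2) with uniform sampling and $\mathbf Q\in\mathscr S(G)$.*

*(i) Every optimal solution is global, and is given by (4) and (5), in each of the following cases:*

- *$G$ has treewidth at most 2;*
- *$G$ is a 3-block forest, which includes bandwidth at most 3;*
- *$n\le9$.*

*(ii) There is a strictly convex $f$ for which all optimal solutions are strictly convex and none is global, in each of the following cases:*

- *$G$ is a suitable graph of treewidth 3;*
- *$G=B_{n,4}$ with $n\ge44$;*
- *$G$ is any graph of treewidth at least $\tau_0$, where $\tau_0$ is an absolute constant.*

*Proof:* By Theorem III.3, it suffices to compare $\Gamma(G)$ with 3. Proposition IV.1 with $k=3$ gives $\Gamma(G)<3$ in all cases of (i). The first case of (ii) follows from Theorem V.4, since $3+\cos(\pi/4)>3$. The third follows from Theorem VI.3.

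For the second case, write $\mathbf d(\alpha)=(\cos\alpha,\sin\alpha)$ and consider the following 44 unit vectors in $\mathbb R^2\times\mathbb R^2$:
$$\bigl(\mathbf d(j\pi/6),\mathbf 0\bigr)\ \text{ and }\ \bigl(\mathbf 0,\mathbf d(j\pi/6)\bigr),\qquad0\le j\le5,$$
$$\tfrac1{\sqrt2}\bigl(\mathbf d(j\pi/4),\mathbf d(l\pi/4)\bigr),\qquad0\le j\le3,\ \ 0\le l\le7 .$$
Suppose $(\mathbf x,\mathbf y)$ has inner product at most one in absolute value with each of them. Choosing the nearest directions gives
$$\|\mathbf x\|,\ \|\mathbf y\|\le\sec\frac\pi{12}<1.036,\qquad\|\mathbf x\|+\|\mathbf y\|\le\sqrt2\sec\frac\pi8<1.531 .$$
Hence $\|\mathbf x\|^2+\|\mathbf y\|^2\le1.036^2+0.495^2<4/3$, so the spread exceeds $3/4$. A small perturbation makes any four of the vectors independent and preserves this inequality. Lemma V.2 gives $\Gamma(B_{44,4})>3$, and Lemma III.2 extends this to larger $n$. ■

The condition $n\le9$ comes from the same rank bound that Devroye and Letac [17] used to construct copulas with prescribed correlations. It covers the six variables of rigid-body docking. For a quadratic funnel in that dimension, (4) and (5) solve the program of [1] for every Hessian. When $\mathbf Q$ and the optimal $\mathbf D$ are positive definite, the predicted conformation is $-\frac12\mathbf D^{-1}\mathbf q$, whereas the true minimizer is $-\frac12\mathbf Q^{-1}\mathbf q$.

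## VIII. Conclusions

For quadratic energies, the semi-definite gap $\Gamma$ of the coupling graph decides whether the semi-infinite CGU program without sign constraints always has a global optimal solution. We determined asymptotically the smallest and largest gap at each treewidth, and the gap at each bandwidth. Under uniform sampling, the exact limits for CGU are treewidth 2 and bandwidth 3.

Two questions remain open. The smallest $n$ with $\Gamma(K_n)>3$ lies between 10 and 44, and we have not determined it. Also, since both sides of (1) are sharp, treewidth alone cannot determine $\Gamma$ up to a constant factor. It would be interesting to find a graph parameter that does.

## References

[1] I. Ch. Paschalidis, Y. Shen, P. Vakili, and S. Vajda, "SDU: A semi-definite programming-based underestimation method for stochastic global optimization in protein docking," *IEEE Trans. Automat. Control*, vol. 52, 2007.

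[2] A. Phillips, J. Rosen, and K. Dill, "Convex global underestimation for molecular structure prediction," in *From Local to Global Optimization*, Kluwer, 2001.

[3] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[4] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Program.*, vol. 86, 1999.

[5] A. Megretski, "Relaxations of quadratic programs in operator theory and system analysis," in *Systems, Approximation, Singular Integral Operators, and Related Topics*, Birkhäuser, 2001.

[6] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor, "Quadratic forms on graphs," *Invent. Math.*, vol. 163, 2006.

[7] M. Laurent and A. Varvitsiotis, "Computing the Grothendieck constant of some graph classes," *Oper. Res. Lett.*, vol. 39, 2011.

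[8] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Math. Program.*, vol. 145, 2014.

[9] M. E.-Nagy, M. Laurent, and A. Varvitsiotis, "Forbidden minor characterizations for low-rank optimal solutions to semidefinite programs over the elliptope," *J. Combin. Theory Ser. B*, vol. 108, 2014.

[10] Y. Colin de Verdière, "Multiplicities of eigenvalues and tree-width of graphs," *J. Combin. Theory Ser. B*, vol. 74, 1998.

[11] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595, 2026.

[12] R. Grone, S. Pierce, and W. Watkins, "Extremal correlation matrices," *Linear Algebra Appl.*, vol. 134, 1990.

[13] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, vol. 58, 1993.

[14] A. Leaf and P. Seymour, "Tree-width and planar minors," *J. Combin. Theory Ser. B*, vol. 111, 2015.

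[15] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[16] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989.

[17] L. Devroye and G. Letac, "Copulas with prescribed correlation matrix," in *Séminaire de Probabilités XLVII*, Springer, 2015.
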